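# Sharp Pathwise Horizons of Randomized and Relaxed Greedy Kaczmarz Methods for Doubly-Noisy Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zeng and Zhang estimate the mean-square error of the relaxed greedy randomized Kaczmarz (RGRK) method on doubly-noisy systems through the smallest singular value $\sigma$ over all row submatrices. We ask how far noise can carry a single run, given only $\sigma$, and we determine the worst-case order. With $m$ unit rows and $n\ge3$ unknowns, the noise is amplified by $\sigma^{-(n-1)}$ under arbitrary row selection, and randomized Kaczmarz attains this order almost surely. For rows in general position the order falls to $\sigma^{-2}$. For RGRK with parameter $\theta$ and $m\ge n^2$, it is $\min\{\sigma^{-1}(\theta+1/m)^{-1/2},\sigma^{-(n-2)}\}$. We also determine when signal averaging removes the pathwise horizon.

## 1 Introduction

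Let $Ax=b$, with $A\in\mathbb R^{m\times n}$, be a consistent system with solution $\hat x$. Suppose that only $\tilde A=A+E$ and $\tilde b=b+\varepsilon$ are observed. A Kaczmarz method chooses a row $i_k$ and sets

$$x_{k+1}=x_k-\frac{\tilde a_{i_k}^Tx_k-\tilde b_{i_k}}{\|\tilde a_{i_k}\|^2}\,\tilde a_{i_k}.\tag{1.1}$$

The randomized Kaczmarz (RK) method [15] draws the rows independently. The RGRK method [3] draws among rows whose residual passes a threshold, which moves from the mean to the maximum as $\theta$ goes from $0$ to $1$.

Zhang, Zeng and Zhang [16] studied RGRK in this setting and combined it with the averaging of repeated measurements. For unit rows, their Theorem 3.1 gives a limiting root-mean-square error of order at most

$$m\,\|E\hat x-\varepsilon\|\,/\,\tilde\sigma_{\min}(\tilde A),\tag{1.2}$$

where $\tilde\sigma_{\min}$ is the smallest nonzero singular value over all row submatrices.

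This quantity accounts for every subsystem on which a run might dwell, however unlikely that is. It is therefore natural to ask whether it also controls the *pathwise horizon*

$$H=\limsup_{k\to\infty}\|x_k-\hat x\|,$$

and how much the greedy threshold contributes.

We answer both questions. Take unit rows, $\tilde\sigma_{\min}(\tilde A)\ge\sigma$ and $\|E\hat x-\varepsilon\|_\infty\le\eta$. To isolate the effect of noise, start at $\hat x$; another start adds at most $\|x_0-\hat x\|$ to the upper bounds. For $n\ge3$ and small $\sigma$, the worst cases are as follows, up to constants depending only on $n$.

| Row selection | System | Worst-case order of $H/\eta$ |
|---|---|---|
| arbitrary, or RK | any | $\sigma^{-(n-1)}$ |
| arbitrary, or RK | every $p$ rows independent, $3\le p\le n$ | $\sigma^{-(n-p+2)}$ |
| RGRK | $m\ge n^2$ rows | $\min\{\sigma^{-1}(\theta+1/m)^{-1/2},\ \sigma^{-(n-2)}\}$ |

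### 1.1 Contributions

(i) We prove the bound $3\eta\sigma^{-(n-1)}$ for every row order and any number of rows (Theorem 3.1). An explicit system with one noisy equation shows that the exponent is optimal, and that $H$ can grow exponentially in $n$ at fixed $\sigma$ (Theorem 3.2).

(ii) We show that large exponents require small dependent sets of rows, and we find the optimal exponent for each $p$ (Theorems 3.1 and 3.3). It equals $2$ in general position, which holds almost surely when $E$ has a density.

(iii) We give matching bounds for RGRK in $\theta$, $m$ and $\sigma$ jointly (Theorems 4.1 and 4.2). At $\theta=0$, with $m$ unrestricted, the threshold saves exactly one power of $\sigma$. Corollary 5.1 draws the consequences for signal averaging.

### 1.2 Organization

Section 2 reviews earlier results and fixes notation. Section 3 treats arbitrary row selection and RK, and Section 4 treats RGRK. Section 5 concerns signal averaging, and Section 6 concludes.

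## 2 The related work

### 2.1 The convergence horizons

Needell [13] bounded the horizon of RK for a noisy right-hand side. Doubly-noisy systems are treated in [6, 7, 8, 16], where the error bounds hold in expectation. For the maximal residual rule, $\theta=1$, Haddock and Needell [10] obtained a deterministic bound of order $\sqrt m\,\eta/\sigma_{\min}$. They use the fact that a step much longer than the noise reduces the error. We use the same fact in Sections 4 and 5.

### 2.2 The boundedness theorems

Aharoni, Duchet and Wajnryb [1] proved that successive projections onto finitely many hyperplanes stay bounded; see also [4] and Meshulam [12]. Our Lemma 3.1 is a quantitative induction on dimension in this tradition. Amaldi and Hauser [2] quantified a related theorem for linear inequalities.

Güntürk and Thao [9] proved that regular consistent problems have trajectories of finite length. Building on their estimates, Bauschke and Tung [5] extended Meshulam's theorem to Hilbert space. Their setting is more general than ours, and their recursion gives a constant of order $\kappa_*^{m(m-1)}$ for $m$ subspaces with regularity constant $\kappa_*$. We know of no earlier determination of the optimal exponent for hyperplanes.

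### 2.3 Notation

Assume that $\tilde A$ has no zero row, and put

$$u_i=\frac{\tilde a_i}{\|\tilde a_i\|},\qquad e_i=\frac{\tilde b_i-\tilde a_i^T\hat x}{\|\tilde a_i\|},\qquad \omega_i=\frac{\|\tilde a_i\|^2}{\|\tilde A\|_F^2},\qquad y_k=x_k-\hat x.$$

With $r_k=\langle u_{i_k},y_k\rangle-e_{i_k}$, step $k$ of (1.1) reads $y_{k+1}=y_k-r_ku_{i_k}$. Hence

$$\langle u_{i_k},y_{k+1}\rangle=e_{i_k},\qquad \|y_{k+1}\|^2=\|y_k\|^2-r_k^2-2r_ke_{i_k}.\tag{2.1}$$

RK selects $i$ with probability $\omega_i$. We call the $u_i$ the rows and write $U$ for their matrix. Examples are specified by $(U,e)$, which is realized by $A=U$, $E=0$ and $\varepsilon=e$.

Throughout, $\eta>0$ and $0<\sigma\le1/2$ satisfy $\max_i|e_i|\le\eta$ and $\sigma\le\tilde\sigma_{\min}(U)$. The minimum defining $\tilde\sigma_{\min}$ is attained on an independent set of rows, since adding rows from the same span cannot lower it.

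A *flat* is a subspace spanned by rows, and $P_V$ is the orthogonal projector onto $V$. A row outside a flat has distance at least $\sigma$ from it. If the rows indexed by $I$ form a basis of $V$, then

$$\|P_Vy\|\le\sigma^{-1}\sqrt{|I|}\,\max_{i\in I}|\langle u_i,y\rangle|.\tag{2.2}$$

## 3 Arbitrary row selection for doubly-noisy linear systems

### 3.1 The upper bounds

Call $T\ge1$ a *peak* if $\|y_t\|\le\|y_T\|$ for all $t\le T$. For a peak $T$, a flat $V$ and $t\le T$, define

$$G=\big(\|y_T\|^2-\|y_0\|^2\big)^{1/2},\qquad D_t(V)=\big(\|y_T\|^2-\|P_{V^\perp}y_t\|^2\big)^{1/2}.$$

Then $G\le D_0(V)$, and $\|P_Vy_t\|\le D_t(V)$ with equality at $t=T$. Steps with rows in $V$ leave $D_t(V)$ unchanged. To prove an estimate

$$\|x_k-\hat x\|^2\le\|x_0-\hat x\|^2+R^2\eta^2\qquad\text{for all }k,\tag{3.1}$$

it suffices to show that $G\le R\eta$ at every peak.

**Lemma 3.1.** *If $V$ is a flat of dimension $j$ and $t\le T$, then $G\le\sigma^{-(n-j)}(D_t(V)+2\eta)$.*

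*Proof.* We use downward induction on $j$. Put $D=D_t(V)$. If all steps before time $t$ use rows in $V$, as they do when $j=n$, then $G\le D_0(V)=D$.

Otherwise, let $s\le t$ be the last time at which $y_s$ was produced by a row $u\notin V$. Then $D_s(V)=D$. Write $u=P_Vu+dq$, where $q\perp V$ is a unit vector and $d\ge\sigma$. Since $|\langle u,y_s\rangle|\le\eta$ and $\|P_Vy_s\|\le D$,

$$d\,|\langle q,y_s\rangle|\le\eta+\sqrt{1-d^2}\,D.$$

For the flat $V'=V+\mathbb Ru$ this gives

$$D_s(V')^2=D^2+\langle q,y_s\rangle^2\le(D+\eta)^2/d^2.\tag{3.2}$$

As $\sigma\le1/2$, we get $D_s(V')+2\eta\le(D+2\eta)/\sigma$. Now apply the induction hypothesis to $V'$ and $s$. ∎

The following result is needed only for part (ii) of the next theorem.

**Proposition 3.1** (Kirchheim, Kopecká and Müller [11]). *For each $p$ there is a constant $\kappa_p$ with the following property. Take at most $p$ linear subspaces of a Euclidean space of dimension at most $p$. If $z_0,\dots,z_T$ arise by successive orthogonal projections onto them, in any order, then*

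$$\|z_0-z_T\|^2\le\kappa_p\big(\|z_0\|^2-\|z_T\|^2\big).$$

**Theorem 3.1.** *Let the starting point and the row order be arbitrary.*

*(i) Estimate (3.1) holds with $R=3\sigma^{-(n-1)}$.*

*(ii) If every set of at most $p$ rows is independent, where $3\le p\le n$, then (3.1) holds with $R=C_p\sigma^{-(n-p+2)}$. The constant $C_p$ depends only on $p$.*

*Proof.* Fix a peak $T$. For (i), apply Lemma 3.1 with $t=T$ and $V=\mathbb Ru_{i_{T-1}}$, for which $D_T(V)\le\eta$.

For (ii), let $t$ be minimal such that steps $t,\dots,T-1$ use at most $p-1$ distinct rows. These rows are independent, so their equations have a solution $c$ in their span $V$, and $\|c\|\le\sqrt p\,\eta/\sigma$. For $t\le k\le T$, the vector $P_{V^\perp}y_k$ is constant, while $P_Vy_k-c$ moves by projections onto linear hyperplanes of $V$. Proposition 3.1 and the peak property give

$$\|y_k-y_T\|^2\le\kappa_p\big(\|y_k-c\|^2-\|y_T-c\|^2\big)\le2\kappa_p\langle c,y_T-y_k\rangle.$$

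Therefore $\|y_k-y_T\|\le2\kappa_p\|c\|$.

If $t=0$, then $\|y_T-c\|\le\|y_0-c\|$ yields $G^2\le2\langle c,y_T-y_0\rangle\le4\kappa_p\|c\|^2$, which suffices.

If $t>0$, steps $t-1,\dots,T-1$ use exactly $p$ rows. Each of their equations holds at some $y_k$ with $t\le k\le T$, so each of these rows satisfies $|\langle u_i,y_T\rangle|\le\eta+2\kappa_p\|c\|$. By (2.2), their span $V'$ has

$$D_T(V')\le\sqrt p\,(1+2\kappa_p\sqrt p)\,\eta\,\sigma^{-2}.$$

Lemma 3.1 with $j=p$ finishes the proof. ∎

**Remark 3.1.** For RK with full column rank, $H\le R\eta$ almost surely from every starting point. Indeed, $y_k$ is the sum of a noisy run from $0$ and a noiseless run from $y_0$ with the same indices. The latter tends to zero almost surely [15].

### 3.2 The lower bounds

Let $\mathcal S$ be the closure of the set of finite compositions of the affine maps $y\mapsto y-(\langle u_i,y\rangle-e_i)u_i$. It is closed under composition. For a flat $V$ and $c\in V$, put $F_{V,c}(y)=P_{V^\perp}y+c$. We call $(V,c)$ *attainable* if $F_{V,c}\in\mathcal S$.

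**Lemma 3.2.**

*(a) If $c\in V$ solves the equations of some rows spanning $V$, then $(V,c)$ is attainable.*

*(b) If $(V,c)$ and $(V',c')$ are attainable and $F_{V,c}\circ F_{V',c'}$ fixes $x\in V+V'$, then $(V+V',x)$ is attainable.*

*(c) If $(V,c)$ and $(V',c')$ are attainable and $V'\subset V$, then $(V,F_{V',c'}(c))$ is attainable.*

*(d) If $(\mathbb R^n,c)$ is attainable, then RK has $H\ge\|c\|$ almost surely from every starting point.*

*Proof.* Part (a) is the convergence of cyclic Kaczmarz on a consistent system. In (b), the $k$-th power of the composition is $y\mapsto x+(P_{V^\perp}P_{V'^\perp})^k(y-x)$. It converges to $F_{V+V',x}$ by von Neumann's alternating projection theorem. Part (c) follows by composing the two maps.

For (d), the iterates stay in a fixed ball by Theorem 3.1. Suitable finite row sequences map this ball arbitrarily close to $c$. Almost surely, RK performs every finite row sequence infinitely often. ∎

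In the first construction, a nearly parallel row magnifies the error in a new direction. An oblique row then turns part of that error back, so that it can be magnified again.

**Theorem 3.2.** *Let $n\ge2$, $\sigma\le1/30$ and $L=\min\{n,\lceil\ln(1/\sigma)\rceil\}$. There is a system of full column rank with at most $2n-1$ rows, $\tilde\sigma_{\min}(U)\ge\sigma$ and $e=(1,0,\dots,0)^T$, on which RK almost surely satisfies*

$$H\ge\big(33\sqrt L\,\sigma\big)^{-(n-1)}.$$

*Proof.* Put $\delta=6\sqrt L\,\sigma\le1/2$. Split $\{1,\dots,n\}$ into consecutive blocks of length $L$, the last possibly shorter. Call the first index of each block its centre.

Choose unit vectors $g_1,\dots,g_n$ with $\langle g_{o-1},g_o\rangle=1/2$ for each centre $o>1$, all other pairs being orthogonal. The exceptional pairs are disjoint, so this Gram matrix has eigenvalues at least $1/2$. The block with centre $o$ contributes the row $g_o$ and, for each of its other indices $j$, the rows

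$$u_j'=\frac{g_o+\delta g_j}{\sqrt{1+\delta^2}},\qquad u_j''=\frac{g_o+g_j}{\sqrt2}.$$

The row $g_1$ has noise $1$, and all other rows have noise $0$.

*Conditioning.* Consider rows of one block that form a basis of its span. Let $x=\sum\xi_jg_j$ lie in that span, and let $M$ be the Euclidean norm of its inner products with the basis rows. The basis contains $u_j'$ or $u_j''$ for every $j\ne o$. By counting, it also contains $g_o$, or both $u_j'$ and $u_j''$ for some $j$. In either case $|\xi_o|\le3M$.

For a basis row $u\in\{u_j',u_j''\}$ we have $|\xi_j|\le(\sqrt2\,|\langle u,x\rangle|+|\xi_o|)/\delta$. Thus

$$\|x\|\le(\sqrt2+3\sqrt L)M/\delta\le4\sqrt L\,M/\delta.$$

Every independent set within the block extends to such a basis, so its smallest singular value is at least $\delta/(4\sqrt L)$. By the bound on the Gram matrix, combining blocks loses at most a factor $\sqrt2$. Hence $\tilde\sigma_{\min}(U)\ge\delta/(6\sqrt L)=\sigma$.

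*Growth.* Let $V_j=\operatorname{span}(g_1,\dots,g_j)$. We construct attainable pairs $(V_j,c_j)$ and track $s_j=\langle g_o,c_j\rangle$, where $o$ is the centre of the block of $j$. Start with $c_1=g_1$, so that $s_1=1$.

Suppose $j$ is not a centre. Then $g_j\perp V_{j-1}$. The point $x=c_{j-1}-(s_{j-1}/\delta)g_j$ is fixed by $F_{V_{j-1},c_{j-1}}$ and is orthogonal to $u_j'$. So $(V_j,x)$ is attainable by Lemma 3.2(b). Let $c_j$ be the projection of $x$ onto $(u_j'')^\perp$. Then $(V_j,c_j)$ is attainable by (c), and

$$s_j=-\langle g_j,c_j\rangle=\frac{1+\delta}{2\delta}\,s_{j-1}.$$

Suppose $j>1$ is a centre. The noiseless rows in $V_j$ span it, so $(V_j,0)$ is attainable. By (c) we may take $c_j=c_{j-1}$. Then $s_j=\frac12\langle g_{j-1},c_{j-1}\rangle=-s_{j-1}/2$.

With $J$ blocks, we obtain $\|c_n\|\ge|s_n|\ge(2\delta)^{-(n-1)}\delta^{J-1}$. If $L=n$, then $J=1$. Otherwise $J-1\le(n-1)/L$ and $\delta^{1/L}\ge\sigma^{1/L}\ge\exp(-1)$. Since $12\exp(1)<33$, Lemma 3.2(d) gives the claim. ∎

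**Remark 3.2.** (i) Already at $\sigma=1/200$ we have $H\ge2^{n-1}$. This is compatible with the mean-square bounds, because the large excursions are rare.

(ii) The same order governs the length of noiseless trajectories. Let $z_0,\dots,z_T$ be a run with $e=0$. Let $y$ be the endpoint of the run from $0$ that takes the same rows in reverse order, with noise $\epsilon_k$ on the copy of step $k$. Expanding the products of projections gives

$$\langle z_0,y\rangle=\sum_k\epsilon_k\langle u_{i_k},z_k\rangle.$$

Theorem 3.1(i) allows arbitrary signs $\epsilon_k$, since rows may be repeated with different noise. Hence

$$\sum_k\|z_{k+1}-z_k\|\le3\sigma^{-(n-1)}\|z_0\|.$$

The same identity and Theorem 3.2 show that this exponent is optimal. This settles the order of the length bound of [9] for unrelaxed projections onto hyperplanes.

The second construction avoids small dependent sets and keeps all rows nearly parallel. Let $f_1,\dots,f_n$ be the standard basis. We use Rado's theorem [14]: subspaces $X_i$, $i\in I$, admit independent representatives if and only if $\dim\sum_{i\in J}X_i\ge|J|$ for all $J\subset I$.

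**Theorem 3.3.** *Let $2\le\ell\le n$. There are $c_n,C_n,\sigma_n>0$ such that, for every $\sigma\le\sigma_n$, some system with at most $1+n(n-1)/2$ rows, $\eta=1$ and $\tilde\sigma_{\min}(U)\ge\sigma$ has the following properties.*

*(a) Every set of at most $\ell+1$ rows is independent.*

*(b) Every row is within $C_n\sigma$ of $f_1$.*

*(c) Some pair $(\mathbb R^n,c)$ with $\|c\|\ge c_n\sigma^{-(n-\ell+1)}$ is attainable.*

*In particular, taking $\ell=p-1$ shows that the exponent in Theorem 3.1(ii) is optimal, even for RK.*

*Proof.* Let $V_j=\operatorname{span}(f_1,\dots,f_j)$. We define vectors $w_i(\delta)$ in groups. Group $0$ consists of $\ell$ vectors $\xi\in V_\ell$ with $\xi_1=1$. For $\ell\le j<n$, group $j$ consists of $j$ vectors

$$\xi+(1+\delta\xi_j)f_{j+1},\qquad \xi\in V_j,\quad \xi_1=1.$$

All free coordinates are fixed, algebraically independent numbers in $(0,1)$. The rows are $u_i=Sw_i/\|Sw_i\|$, where $S=\operatorname{diag}(1,\delta,\dots,\delta)$.

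*Conditioning.* Call an index set *admissible* if, for each $\ell\le j<n$, it has at most $j+1$ members in the groups numbered at most $j$. These groups lie in $V_{j+1}$, so every independent set of rows is admissible. So is every set with at most $\ell+1$ members.

We claim that admissible sets of the vectors $w_i(0)$ are independent. At $\delta=0$, the vectors of group $0$ are generic, up to scaling, in $X_0=V_\ell$. Those of group $j$ are generic in $X_j=\{w\in V_{j+1}:w_{j+1}=w_1\}$. The size of each group equals the dimension of its subspace, so Rado's condition holds within a group. If a subset meets several groups, the highest being $j$, its subspaces sum to $V_{j+1}$, because no lower one lies in $X_j$. Admissibility then gives Rado's condition, and the claim follows.

By continuity there is $\gamma>0$ such that, for all small $\delta$, every admissible set of the $w_i(\delta)$ has smallest singular value at least $\gamma$. Also $1\le\|Sw_i\|\le2$ for small $\delta$. Hence $\tilde\sigma_{\min}(U)\ge\gamma\delta/2$. The choice $\delta=2\sigma/\gamma$ gives the required conditioning, together with (a) and (b).

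*Growth.* Put $c^{(\ell)}=f_\ell/\delta$. Set $e_i=\langle u_i,c^{(\ell)}\rangle\in(0,1)$ in group $0$, and $e_i=0$ elsewhere. Then $(V_\ell,c^{(\ell)})$ is attainable. The rows of group $j$ span

$$V_j'=V_{j+1}\cap\nu_j^\perp,\qquad \nu_j=f_{j+1}-\delta(f_1+f_j),$$

so $(V_j',0)$ is attainable.

Suppose $(V_j,c^{(j)})$ is attainable, with $\langle f_1,c^{(j)}\rangle=0$ and $\langle f_j,c^{(j)}\rangle=s$. Define

$$c^{(j+1)}=c^{(j)}-\frac{s}{2\delta}f_{j+1}.$$

Then $\langle\nu_j,c^{(j+1)}\rangle=-\frac{s}{2\delta}(1+2\delta^2)=-\frac{s}{2\delta}\|\nu_j\|^2$. Therefore $F_{V_j',0}$ sends $c^{(j+1)}$ to $-\frac{s}{2\delta}\nu_j$, and $F_{V_j,c^{(j)}}$ sends it back. By Lemma 3.2(b), $(V_{j+1},c^{(j+1)})$ is attainable. Induction gives $\|c^{(n)}\|\ge\delta^{-1}(2\delta)^{-(n-\ell)}$, which proves (c). ∎

## 4 The RGRK method

Write $r_{k,i}=\langle u_i,y_k\rangle-e_i$. In our notation, RGRK [3, 16] computes

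$$\mu_k=\theta\max_i r_{k,i}^2+(1-\theta)\sum_i\omega_ir_{k,i}^2.$$

It then draws $i_k$ from $\{i:r_{k,i}^2\ge\mu_k\}$ with probability proportional to $\omega_ir_{k,i}^2$. If all residuals vanish, it stays put.

Let $\lambda=\theta+\min_i\omega_i$, which equals $\theta+1/m$ for unit rows. Define the seminorm $|y|_\omega=(\sum_i\omega_i\langle u_i,y\rangle^2)^{1/2}$. Since $\mu_k$ is at least the weighted mean of the squared residuals, every step satisfies the first inequality below. The second follows from $\theta+(1-\theta)\min_i\omega_i\ge\lambda/2$:

$$|y_k|_\omega\le|r_k|+\eta,\qquad r_k^2\ge\frac\lambda2\max_i r_{k,i}^2.\tag{4.1}$$

**Theorem 4.1.** *There is an absolute constant $C$ such that, for $n\ge3$ and $\theta\in[0,1]$, every run of RGRK satisfies (3.1) with*

$$R=\min\left\{\frac{8\sqrt n}{\sigma\sqrt\lambda},\ C\sigma^{-(n-2)}\right\}.$$

*Proof.* Scale so that $\eta=1$, and fix a peak $T$. By (2.1), $|r_{T-1}|\le2$. Then (4.1) and $\lambda\le2$ give $|\langle u_i,y_T\rangle|\le3+2\sqrt{2/\lambda}\le8/\sqrt\lambda$ for all $i$. For the whole row space $V$ we have $G\le D_T(V)$, so (2.2) proves the first bound.

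For the second bound, Lemma 3.1 shows that it is enough to find a three-dimensional flat with $D_t=O(1/\sigma)$. Call step $k$ *long* if $|r_k|>4$, and *short* otherwise. By (2.1), a long step lowers $\|y_k\|^2$ by at least $r_k^2/2$. Let $K>4$ be a large absolute constant. The constants in $O(\cdot)$ below are absolute and independent of $K$.

*Step 1: reductions.* Let $h=u_{i_{T-1}}$, and let $g$ be the most recently used row not parallel to $h$. If there is none, then $G\le1$. Put $V=\operatorname{span}(h,g)$. Take a unit vector $v\in V$ orthogonal to $h$, and let $\delta=|\langle g,v\rangle|\ge\sigma$. By (3.2),

$$\rho:=\|P_Vy_T\|=D_T(V)\le2/\delta\le2/\sigma.$$

If $\rho\le K$, Lemma 3.1 with $j=2$ finishes the proof. So assume $\rho>K$.

Decompose each row as $u_i=\alpha_ih+\beta_iv+w_i$ with $w_i\perp V$, and put $d_i=\|w_i\|$. Call the row *outside* if $d_i>0$, in which case $d_i\ge\sigma$. For an outside row, the vector $v-\beta_iw_i/d_i^2$ lies in $\operatorname{span}(h,g,u_i)$ and has norm at least $|\beta_i|/d_i$. It is orthogonal to $h$ and $u_i$, and its inner product with $g$ is $\pm\delta$. Hence $\delta\ge\sigma|\beta_i|/d_i$, so

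$$|\beta_i|\rho\le2d_i/\sigma\qquad\text{for outside rows.}\tag{4.2}$$

Write $s_k=\langle h,y_k\rangle$ and $z_k=P_{V^\perp}y_k$. If $\|z_k\|$ never increases before time $T$, then $G\le D_0(V)\le\rho$, and we are done. Otherwise let $\tau<T$ be the last step with $\|z_{\tau+1}\|>\|z_\tau\|$. Then

$$\|y_T\|^2-\|y_k\|^2\le D_k(V)^2\le\rho^2\qquad(\tau<k\le T).\tag{4.3}$$

It follows that $|r_\tau|\le2\rho$, and that $\|P_Vy_k\|\le3\rho$ for $\tau\le k\le T$.

Suppose that $|\langle w_i,y_k\rangle|\le2Kd_i/\sigma$ for some outside row and some $\tau<k\le T$. Then $D_k(V+\mathbb Ru_i)\le(2+2K)/\sigma$, and Lemma 3.1 with $j=3$ finishes the proof. In the remaining case, since $\|y_{\tau+1}-y_\tau\|\le4/\sigma$,

$$|\langle w_i,y_k\rangle|\ge Kd_i/\sigma\qquad\text{for all }i\text{ and }\tau\le k\le T.\tag{4.4}$$

We show that this case cannot occur.

*Step 2: the weights concentrate near $\pm h$.* By (4.1), $|y_T|_\omega\le5$. Since $|s_T|\le1$, we have $|y_T-s_Th|_\omega\le6$ and $\rho/2\le|\langle v,y_T\rangle|\le\rho$. By (4.2) and (4.4), every row satisfies

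$$|\langle u_i,y_T-s_Th\rangle|\ge\tfrac12\max\{|\beta_i|\rho,\ Kd_i/\sigma\}.$$

Consequently

$$\sum_i\omega_i\beta_i^2\le144/\rho^2,\qquad\sum_i\omega_id_i^2\le144\sigma^2/K^2.\tag{4.5}$$

As $\sigma\le2/\rho$, this gives $|h|_\omega=1-O(\rho^{-2})$ and $|v|_\omega\le12/\rho$. Hence

$$|P_Vy_k|_\omega=|s_k|+O(1)\qquad(\tau\le k\le T).\tag{4.6}$$

By (4.5), the outside rows have total weight at most $144/K^2$. For large $K$, the rows in $V$ therefore satisfy $\sum\omega_i\alpha_i^2\ge1/4$. Keeping only these rows in the seminorm gives $|y_k|_\omega\ge|s_k|/2-O(1)$. So by (4.1),

$$|s_k|\le2|r_k|+O(1)\qquad(\tau\le k<T).\tag{4.7}$$

*Step 3: outside steps are long.* Let step $k\in[\tau,T)$ use an outside row $i$. By (4.2) and $d_i\ge\sigma$,

$$r_k=\alpha_is_k+\langle w_i,y_k\rangle+O(d_i/\sigma).\tag{4.8}$$

With (4.4) and (4.7), this yields $3|r_k|\ge(K-O(1))d_i/\sigma$. For large $K$ we get $|r_k|\ge5d_i/\sigma$. The step is thus long, and

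$$\|z_{k+1}-z_k\|=|r_k|d_i\le\sigma r_k^2/5.$$

Steps with rows in $V$ do not move $z_k$.

*Step 4: the contradiction.* Step $\tau$ uses an outside row $i$, so it is long. Let $t$ be the first short step after it, which exists because step $T-1$ is short. By (4.3) and the peak property, $\sum_{k=\tau}^{t-1}r_k^2\le2\rho^2\le8/\sigma^2$. Step 3 gives $\|z_t-z_\tau\|\le2/\sigma$, and then (4.5) gives $|z_t-z_\tau|_\omega=O(1)$.

Since step $t$ is short, (4.1), (4.6) and (4.7) give $|z_t|_\omega=O(1)$. Therefore $|z_\tau|_\omega=O(1)$. Applying (4.1) and (4.6) at time $\tau$ now improves (4.7) to

$$|s_\tau|\le|r_\tau|+O(1).$$

By (4.8), $\operatorname{sign}(r_\tau)\langle w_i,y_\tau\rangle\ge-O(d_i/\sigma)$. For large $K$, (4.4) then forces $\langle w_i,y_\tau\rangle$ to have the sign of $r_\tau$. The same holds for $\langle w_i,y_{\tau+1}\rangle$, which differs from it by at most $4d_i/\sigma$. Hence

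$$\|z_{\tau+1}\|^2-\|z_\tau\|^2=-r_\tau\langle w_i,y_\tau+y_{\tau+1}\rangle<0,$$

contrary to the choice of $\tau$. ∎

Both terms in Theorem 4.1 are necessary.

**Theorem 4.2.** *For each $n\ge3$ there are $c_n',\sigma_n'>0$ with the following property. Let $\sigma\le\sigma_n'$, $m\ge n^2$ and $\theta\in[0,1]$. There is a system of full column rank with $m$ unit rows, $\eta=1$ and $\tilde\sigma_{\min}(U)\ge\sigma$, on which RGRK started at $\hat x$ almost surely satisfies*

$$H\ge c_n'\min\big\{\sigma^{-1}(\theta+1/m)^{-1/2},\ \sigma^{-(n-2)}\big\}.$$

*Proof.* Take the system of Theorem 3.3 in $\mathbb R^{n-1}$ with $\ell=2$. It has $m_0=1+(n-1)(n-2)/2$ rows and an attainable point $c$ with $\|c\|\ge c_{n-1}\sigma^{-(n-2)}$. Put $\Lambda=(8m_0\lambda)^{-1/2}$, where $\lambda=\theta+1/m$.

Suppose first that $\Lambda\ge4$. Give each row a twin with the same normal, whose noise lies in $[-1,1]$ and differs from the original by exactly $1$. Add $m-2m_0\ge1$ noiseless copies of $f_n$. These additions preserve $\tilde\sigma_{\min}(U)\ge\sigma$. The copies of $f_n$ always have residual zero, so they are never selected.

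Each $y_k$ is $0$ or lies on one of the first $2m_0$ hyperplanes. By Theorem 3.3(b), all residuals are at most $2+2C_{n-1}\sigma\|y_k\|$ in modulus. They are therefore at most $\Lambda$ whenever

$$\|y_k\|\le B:=\Lambda/(4C_{n-1}\sigma).$$

In that event $\mu_k\le(\theta+2m_0/m)\Lambda^2\le1/4$. Every row whose residual has modulus at least $1/2$ is then selected with probability at least $1/(8m_0\Lambda^2)=\lambda$.

Any projection of the original system can be carried out by at most two such selections. If the desired row has residual of modulus at least $1/2$, select it. Otherwise select its twin, whose residual has modulus above $1/2$, and then the row itself, whose residual is now $\pm1$.

Choose a sequence of $q$ original rows that maps the ball of radius $B$ in $\mathbb R^{n-1}$ to within $\|c\|/2$ of $c$. From any iterate in this ball, RGRK leaves the ball or completes the sequence within $2q$ steps, with conditional probability at least $\lambda^{2q}$. The conditional Borel–Cantelli lemma gives $H\ge\min\{B,\|c\|/2\}$ almost surely, as required.

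If $\Lambda<4$, then $\lambda>1/(128m_0)$, and a lower bound of order $1/\sigma$ suffices. Take Theorem 3.3 in $\mathbb R^n$ with $\ell=n$, and repeat equations to obtain $m$ rows. This system is consistent, so RGRK converges to its solution [3]. That solution has norm at least $c_n/\sigma$. ∎

**Remark 4.1.** For fixed $\theta>0$, Theorem 4.1 replaces the mean-square level (1.2) by $8\eta\sqrt{n/\theta}/\sigma$. This bound holds on every run from $\hat x$ and does not depend on $m$.

## 5 The pathwise horizon with signal averaging

Following [16], let $\tilde A$ and $\tilde b$ be averages of $N$ independent measurements. We take each measurement to have independent centred Gaussian errors, with standard deviation $s_E\ge0$ in the entries of $A$ and $s_\varepsilon>0$ in those of $b$.

**Corollary 5.1.** *Let $A$ have unit rows and full column rank, and let the starting point be arbitrary.*

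*(i) For RGRK with any $\theta$, the quantity $\sqrt N\,H$ is bounded in probability as $N\to\infty$.*

*(ii) If $s_E=0$ and $A$ is the matrix of Theorem 3.2, then RK satisfies*

$$H\ge\frac{s_\varepsilon|Z|}{2\sqrt N}\big(33\sqrt L\,\sigma\big)^{-(n-1)}$$

*almost surely, for a standard normal variable $Z$.*

*(iii) If $s_E>0$, then the horizon of RK tends to zero in probability if and only if every $n$ rows of $A$ are independent.*

*Proof.* Take $\eta=\max_i|e_i|$. Then $\sqrt N\eta$ is bounded in probability.

(i) Steps with $|r_k|>4\eta$ lower $\|y_k\|^2$ by at least $8\eta^2$, so the other steps occur infinitely often. Before each of those, (4.1) gives $\|\tilde Ay_k\|\le5\eta\|\tilde A\|_F$, and the step raises $\|y_k\|$ by at most $\eta$. Thus

$$H\le\eta\big(1+5\|\tilde A\|_F/\sigma_{\min}(\tilde A)\big).$$

The factor in parentheses converges in probability to a finite constant.

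(ii) A finite row sequence acts as $y\mapsto Wy+Qe$. Choose one that approximates the constant map $c_n$ from the proof of Theorem 3.2 when $e=(1,0,\dots,0)^T$. If the approximation is close enough, then $\|W\|<1$, and $M=(I-W)^{-1}Q$ satisfies $\|M\|\ge\|c_n\|/2$. For any $e$, repeating the sequence shows that $(\mathbb R^n,Me)$ is attainable. Hence $H\ge\|Me\|\ge\|M\|\,|\langle v,e\rangle|$, where $v$ is a top right singular vector of $M$.

(iii) If every $n$ rows are independent, then $\tilde\sigma_{\min}(U)\to\tilde\sigma_{\min}(A)>0$ in probability, and Remark 3.1 applies. Otherwise $\zeta^TA_I=0$ for some $|I|=n$ and $\zeta\ne0$. Almost surely $\tilde A_I$ is invertible, and Lemma 3.2(a),(d) give $H\ge\|c\|$, where $\tilde A_Ic=\varepsilon_I-E_I\hat x$. Multiplying this equation by $\zeta^T$ yields

$$H\ge\frac{|\zeta^T(\varepsilon_I-E_I\hat x)|}{\|E_I^T\zeta\|}.$$

This ratio is almost surely positive, and its law does not depend on $N$. ∎

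## 6 Conclusions

The quantity $\tilde\sigma_{\min}$ controls every Kaczmarz trajectory on a doubly-noisy system. The optimal exponent is $n-1$ for unrestricted selection and $2$ for rows in general position. For RGRK it moves from $1$ to $n-2$ as $\theta+1/m$ decreases. Under full column rank, signal averaging always removes the pathwise horizon of RGRK, whereas with a noisy matrix RK also needs general position.

Our orders are sharp for fixed $n$, but the dependence on $n$ is not fully determined. In particular, for large $n$ the bases of the exponentials in Theorems 3.1 and 3.2 differ by a factor of order $\sqrt{\ln(1/\sigma)}$, and we do not know whether this factor is necessary.
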